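\documentclass[10pt]{scrartcl}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Round}{Round}

\title{The exact superlinear rate for the Lagrange optimality system of
tame convex optimization}
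\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Lagrange optimality system of the augmented Lagrangian for the
convex problem $\min f(x)+\phi(Ex)$. Jin and Takeuchi proved that a linear Newton
method for this system converges locally and superlinearly if $f$ is strongly
convex, $E$ is surjective and the proximity operator of $\phi$ is semismooth. We
give a globally convergent method, with at most three evaluations of the data per
iteration, that keeps this property. If $f$ and $\phi$ are definable in an
o-minimal structure and the system has a solution, then for every $\alpha>0$ its
residual after $k$ iterations is eventually below $k^{-\alpha k}$. This requires
no rank condition, strong convexity, uniqueness, strict complementarity or error
bound. The rate is exact: no deterministic method allows $\alpha$ to be replaced
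by a prescribed sequence tending to infinity.
\end{abstract}

\section{Introduction}
This paper determines how fast one can solve the optimality system of
\begin{equation}\label{min}
  \min_{x\in\R^n} f(x)+\phi(Ex)
\end{equation}
when the data are tame and the solutions are arbitrarily degenerate. Here
$f\colon\R^n\to\R$ is convex and twice continuously differentiable,
$\phi\colon\R^m\to(-\infty,\infty]$ is proper, lower semicontinuous and convex,
and $E\in\R^{m\times n}$. For $c>0$ let
$\phi_c(v)=\min_u\bigl(\phi(u)+\frac c2\|u-v\|^2\bigr)$ be the Moreau envelope,
and let $\prox_{\phi/c}(v)$ be the minimizer. Fortin's augmented Lagrangian
\cite{Fortin} is
\[
  L_c(x,\lambda)=f(x)+\phi_c(Ex+\lambda/c)-\tfrac1{2c}\|\lambda\|^2 .
\]
The \emph{Lagrange optimality system} is the equation $\Phi_c(x,\lambda)=0$, where
$\Phi_c=(D_xL_c,D_\lambda L_c)$ and
\begin{equation}\label{Phi}
  D_\lambda L_c=Ex-\prox_{\phi/c}(Ex+\lambda/c),\qquad
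  D_xL_c=Df(x)+E^{\rm T}(\lambda+cD_\lambda L_c).
\end{equation}

Jin and Takeuchi \cite[Thm.~3.1]{JT} showed that its solution set is
\[
  Z=\{(x,\lambda)\mid Df(x)+E^{\rm T}\lambda=0,\ \lambda\in\partial\phi(Ex)\},
\]
and they applied a linear Newton method to it. Their main theorem
\cite[Thm.~4.8]{JT} gives local Q-superlinear convergence under the hypothesis
\begin{equation}\label{JT}
  D^2f\succeq\delta I\ \text{for some }\delta>0,\qquad E\ \text{is surjective},\qquad
  \prox_{\phi/c}\ \text{is semismooth}.
\end{equation}
Dhingra, Khong and Jovanovi\'c \cite{DKJ} globalized this Newton method, again for
strongly convex $f$ and surjective $E$.

Much later work replaces nonsingularity of the Newton system by an error bound,
which estimates the distance to the solutions by the residual. The LP-Newton method
\cite{FFH} is of this type. For residual maps and primal-dual systems of composite
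problems, superlinear convergence follows from an error bound together with strict
complementarity and partial smoothness \cite{HTPW,DDHW}. Charisopoulos and Davis
\cite{CD} use an error bound and a uniform version of semismoothness. For proximal
Newton methods, Lee and Wright \cite{LW} admit H\"older error bounds with exponent
above $1/2$. Gebken and Ulbrich \cite{GU} treat minimizers with polynomial growth
by models of correspondingly high order, and Ding, Feng and Li \cite{DFL} dispense
with regularity assumptions for polyhedral projection. All these results depend on
a growth condition or on polyhedral structure. Already for the exponential cone,
however, there may be no H\"older error bound at all \cite{LLP}. Cutting plane
methods need no such condition, but their guaranteed rate is linear, which is the
best possible over all convex functions \cite{NY}.

We assume instead that $f$ and $\phi$ are definable in some o-minimal structure.
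This covers all data built from semialgebraic functions, $\exp$ and $\log$, and it
is a standard sufficient condition for semismoothness \cite{BDL}. We prove two
results. The first, Theorem~\ref{thm:main}, provides a single deterministic method,
which needs no initial guess and no knowledge of the structure. Whenever
$Z\neq\emptyset$, its iterates $z^k=(x^k,\lambda^k)$ satisfy
\begin{equation}\label{rate}
  \|\Phi_c(z^k)\|\le k^{-\alpha k}\qquad\text{for every $\alpha>0$ and all $k\ge k_0(\alpha)$}.
\end{equation}
Thus the residual $\varepsilon$ is reached after
$o\bigl(\log(1/\varepsilon)/\log\log(1/\varepsilon)\bigr)$ evaluations. Without
definability the residual still converges linearly, and under \eqref{JT} the
iterates converge Q-superlinearly, so the conclusion of \cite{JT} is retained in
global form. The second result, Theorem~\ref{thm:lower}, shows that $\alpha$ cannot
be replaced by any prescribed sequence tending to infinity, whatever the
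deterministic method, even for definable problems that satisfy \eqref{JT}.

The method lets the penalty parameter tend to infinity in the subproblem of the
proximal method of multipliers \cite{Rock}. Extrapolation along penalty paths
\cite{FM} and predictor-corrector continuation \cite{AG} are classical. The
difference here is the object that is extrapolated. We attach an affine coordinate
system to a sublevel set of each subproblem, and extrapolate the change of
coordinates from one subproblem to the next. By convexity this change is bounded,
and by definability it is then almost a polynomial on long intervals. A Newton step
on the coordinate system removes the error of the prediction. Its linear system is
uniformly nonsingular for every convex problem.

Section~\ref{sec:def} contains the facts on definable functions that we use.
Section~\ref{sec:frames} introduces the subproblems and their coordinate systems.
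Section~\ref{sec:newton} presents the method and its convergence, and
Section~\ref{sec:lower} the lower bound.

\subsection{Notations}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm,
and use the spectral norm for matrices. The closed unit ball of $\R^n$ is $B$, and
$\be_1,\dots,\be_n$ is the standard basis. We fix $c>0$ and assume throughout that
$Z\ne\emptyset$. The letter $C$ and the symbol $O(\cdot)$ stand for constants that
may depend on the problem.

An \emph{evaluation} at a point $(x,\lambda)$, with a parameter $\gamma>0$ of our
choice, returns $f$, $Df$ and $D^2f$ at $x$, the point
$\prox_{\phi/\gamma}(Ex+\lambda/\gamma)$, the value of $\phi$ there, and one element
of the generalized Jacobian of $\prox_{\phi/\gamma}$ at $Ex+\lambda/\gamma$. Cost is
measured in evaluations, and arithmetic is exact. We recall that
$\prox_{\phi/\gamma}$ is nonexpansive and that
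$D\phi_\gamma(v)=\gamma(v-\prox_{\phi/\gamma}(v))$ is $\gamma$-Lipschitz \cite{BC}.

\section{Definable functions}\label{sec:def}
\begin{definition}
An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^d$,
called \emph{definable} sets, with the following properties. It contains the
semialgebraic sets, it is closed under Boolean operations, products and
projections, and its subsets of $\R$ are finite unions of points and intervals. A
map is definable if its graph is, and $\phi$ is definable if its epigraph is.
\end{definition}

\begin{proposition}[\cite{vdD,vdDM}, and \cite{Sp} for (e)]\label{prop:omin}
\leavevmode
\begin{enumerate}
\item[\rm(a)] Sets and maps described by first-order formulas in terms of
definable ones are definable.
\item[\rm(b)] For each $q$, a definable real function on $[1,\infty)$ is $C^q$ and
monotone on some half-line.
\item[\rm(c)] A definable set without interior points has measure zero. A definable
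function on an open set is $C^2$ on a definable open subset of full measure.
\item[\rm(d)] The sets of a definable family have a bounded number of connected
components.
\item[\rm(e)] Every o-minimal structure is contained in one in which $\exp$ is
definable.
\end{enumerate}
\end{proposition}
By (e) we may always assume that $\exp$ is definable. The next two lemmas are of a
familiar kind, and we include their short proofs.

\begin{lemma}\label{lem:hardy}
If $u\colon[1,\infty)\to\R$ is definable and $u(\tau)=O(\tau^\gamma)$ as
$\tau\to\infty$, then $u^{(q)}(\tau)=O(\tau^{\gamma-q})$ for every $q$.
\end{lemma}
\begin{proof}
Eventually $u'$ is monotone and of constant sign. Hence for large $\tau$,
\[
  \tfrac\tau2|u'(\tau)|\le\max\{|u(\tau)-u(\tau/2)|,\ |u(3\tau/2)-u(\tau)|\}=O(\tau^\gamma).
\]
The claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $U\subset\R^n$ be an open ball and let $G\colon[1,\infty)\times U\to\R$ be bounded
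and definable. There are $\tau_0$ and an open ball $U'\subset U$ such that, on
$(\tau_0,\infty)\times U'$, the function $G(\tau,w)$ is $C^2$ and $D_wG$, $D_w^2G$
are bounded.
\end{lemma}
\begin{proof}
We begin with an observation. Suppose that, for almost every $w$ in a ball, a
definable property of $(\tau,w)$ holds for all large $\tau$. Then it holds on
$(\tau_0,\infty)\times U'$ for some $\tau_0$ and some smaller ball $U'$. Indeed, the
threshold for $\tau$ is a definable function of $w$, so by
Proposition~\ref{prop:omin}(c) it is bounded on some ball.

The points near which $G$ is not $C^2$ form a definable null set. By Fubini's
theorem its fibre over almost every $w$ is null, hence finite. So $G$ is $C^2$ on
some set $(\tau_0,\infty)\times U'$. By Proposition~\ref{prop:omin}(d), the
derivative $\partial_{w_i}G(\tau,\cdot)$ changes sign a bounded number of times on
each line parallel to $\be_i$. Since $G$ is bounded,
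$\int_{U'}|\partial_{w_i}G(\tau,w)|\,dw\le C$ for all $\tau>\tau_0$. The limit
$\lim_{\tau\to\infty}|\partial_{w_i}G(\tau,w)|$ exists in $[0,\infty]$, and by
Fatou's lemma it is finite almost everywhere. Being definable, it is at most some
$C'$ on a smaller ball. We apply the observation to the property
$|\partial_{w_i}G|\le C'+1$. Doing this for each $i$, and then for each
$\partial_{w_i}G$ in place of $G$, proves the lemma.
\end{proof}

\section{Sublevel sets of the augmented Lagrangian}\label{sec:frames}
Definability is not needed in this section. For $\tau\ge0$ put
\[
  F_\tau(x)=e^\tau L_{e^\tau}(x,0)+\tfrac12\|x\|^2,\qquad
  \lambda_\tau(x)=D\phi_{e^\tau}(Ex),
\]
so that $DF_\tau(x)=e^\tau\bigl(Df(x)+E^{\rm T}\lambda_\tau(x)\bigr)+x$. One
evaluation yields all three quantities. The function $F_\tau$ is strongly convex.
Let $x_\tau$ be its minimizer and $\mu_\tau$ its minimum, and set
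\[
  K_\tau(b)=\{x\mid F_\tau(x)\le\mu_\tau+b\},\qquad K_\tau=K_\tau(1).
\]
For $b>0$ these are convex bodies, that is, compact convex sets with interior
points. By convexity,
\begin{equation}\label{dilate}
  K_\tau(b)\subset x_\tau+b\,(K_\tau-x_\tau)\qquad\text{for }b\ge1 .
\end{equation}

\begin{lemma}\label{lem:basic}
There is a constant $C$ such that, for $b\ge1$ and $|\tau-\tau'|\le1$:
\begin{enumerate}
\item[\rm(a)] $\|x\|^2+\|\lambda_\tau(x)\|^2\le Cb$ for all $x\in K_\tau(b)$;
\item[\rm(b)] $K_\tau(b)\subset K_{\tau'}(Cb)$.
\end{enumerate}
Moreover, $F_\tau-\mu_\tau=O(e^{2\tau})$ uniformly on bounded sets.
\end{lemma}
\begin{proof}
Fix $(\bar x,\bar\lambda)\in Z$. Put $\bar p=f(\bar x)+\phi(E\bar x)$ and
$h_\tau=F_\tau-e^\tau\bar p+\|\bar\lambda\|^2+1$. Given $x$, write $\gamma=e^\tau$,
$\lambda=\lambda_\tau(x)$ and $u=\prox_{\phi/\gamma}(Ex)=Ex-\lambda/\gamma$. Then
$\gamma\phi_\gamma(Ex)=\gamma\phi(u)+\frac12\|\lambda\|^2$. The subgradient
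inequalities at $\bar x$ and $E\bar x$ give
$f(x)+\phi(u)-\bar p\ge-(\bar\lambda,\lambda)/\gamma$. Therefore
\begin{equation}\label{hlow}
  h_\tau(x)\ge1+\tfrac12\|x\|^2+\tfrac14\|\lambda\|^2 .
\end{equation}
Since $\phi_\gamma\le\phi$, we have $\min h_\tau\le h_\tau(\bar x)\le C$. So
$h_\tau\le Cb$ on $K_\tau(b)$, and (a) follows.

Let $\theta=e^{\tau'-\tau}$. Using $u$ as a competitor in the definition of
$\phi_{\theta\gamma}(Ex)$ gives
\[
  \theta\gamma\bigl(L_{\theta\gamma}(x,0)-\bar p\bigr)\le
  \theta\gamma\bigl(L_\gamma(x,0)-\bar p\bigr)+\tfrac12\theta(\theta-1)\|\lambda\|^2 .
\]
With \eqref{hlow} this yields $h_{\tau'}\le Ch_\tau$. As
$F_{\tau'}-\mu_{\tau'}\le h_{\tau'}$, we obtain (b). The last assertion follows from
$\phi_\gamma(Ex)\le\phi(E\bar x)+\frac\gamma2\|E(x-\bar x)\|^2$.
\end{proof}

\subsection{Adapted frames}
A \emph{frame} is an affine map $Mw=y+Aw$ of $\R^n$ in which $A$ is lower triangular
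with positive diagonal. We identify it with the lower triangular matrix
$\bigl[\begin{smallmatrix}1&0\\y&A\end{smallmatrix}\bigr]$. The frames form a group,
and by the Cholesky factorization every ellipsoid equals $M(B)$ for exactly one
frame $M$. Put $r=1/(2n^{3/2})$ and $\kappa=1+1/r$.

\begin{definition}
A frame $N$ is \emph{adapted at $\tau$} if $N(rB)\subset K_\tau(b)\subset N(B)$ for
some $b\in[1,\kappa]$.
\end{definition}

We compute adapted frames by the shallow-cut ellipsoid method of Yudin and
Nemirovski. It rests on the following fact \cite[Sect.~3.3]{GLS}: for a unit vector
$\nu$, the smallest ellipsoid containing $\{w\in B\mid(\nu,w)\le1/(2n)\}$ has volume
at most $\omega\vol B$, where $\omega<1$ depends only on $n$.

For a frame $M$ and an integer $d\ge1$, the procedure $\Round(\tau,M,d)$ starts
with $Nw=M(dw)$ and $\ell=\infty$, and repeats the following pass at most $d$ times.
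\begin{quote}
Replace $\ell$ by $\min\{\ell,F_\tau(N0)+1\}$, and evaluate $F_\tau\circ N$ at the
points $\pm\be_i/(2n)$. If all $2n$ values are at most $\ell$, stop. Otherwise let
$\nu$ be the normalized gradient of $F_\tau\circ N$ at one of these points with value
above $\ell$. Replace $N$ by the frame of the smallest ellipsoid containing
$N(\{w\in B\mid(\nu,w)\le1/(2n)\})$.
\end{quote}
The procedure \emph{succeeds}, with output $N$, if some pass stops and $N(B)$ lies in
the interior of $M(dB)$. It costs at most $(2n+1)d$ evaluations.

\begin{lemma}\label{lem:round}
If $\Round(\tau,M,d)$ succeeds, its output is adapted at $\tau$. For each
$\Gamma\ge1$ there is an integer $d(\Gamma)$, depending only on $n$ and $\Gamma$,
such that it succeeds whenever
\[
  d\ge d(\Gamma),\qquad K_\tau\subset M(\Gamma B),\qquad \vol M(B)\le\Gamma\vol K_\tau .
\]
\end{lemma}
\begin{proof}
At all times $\ell\ge\mu_\tau+1$ and, by convexity,
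$\{F_\tau\le\ell\}\cap M(dB)\subset N(B)$. At a stop we have
$N(rB)\subset\{F_\tau\le\ell\}$, because the convex hull of the points
$\pm\be_i/(2n)$ contains $rB$. Suppose in addition that $x_\tau=Nw$ with $w\in B$.
Writing $0$ as a convex combination of $w$ and $-rw$, we get
\begin{equation}\label{level}
  \ell-1\le F_\tau(N0)\le\frac{r\mu_\tau+\ell}{1+r},\qquad\text{and so}\qquad
  \ell\le\mu_\tau+\kappa .
\end{equation}
In case of success, the convex set $\{F_\tau\le\ell\}$ meets $M(dB)$ but not its
boundary. Hence it lies in $M(dB)$, and therefore in $N(B)$. By \eqref{level}, $N$ is
adapted.

For the second claim let $d\ge\Gamma$. Then $K_\tau\subset N(B)$ at all times. If
$\omega^dd^n\Gamma<1$, a comparison of volumes shows that some pass stops. At that
moment \eqref{level} and \eqref{dilate} give
$N(rB)\subset K_\tau(\kappa)\subset M(2\kappa\Gamma B)$, and thus
$N(B)\subset M(2\kappa^2\Gamma B)$. This is a success if $d>2\kappa^2\Gamma$.
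\end{proof}

In particular, adapted frames exist for every $\tau$. Given $N$ adapted at $\tau$, a
\emph{short step} runs $\Round(\tau+1,N,d)$ for $d=1,2,\dots$ until it succeeds, and
replaces $(\tau,N)$ by $\tau+1$ and the output. By Lemma~\ref{lem:basic}(b) and
\eqref{dilate}, we have $K_{\tau+1}\subset N(CB)$ and
$\vol N(B)\le C\vol K_{\tau+1}$. So a short step costs $O(1)$ evaluations, uniformly
in $\tau$.

\subsection{Canonical frames}
Adapted frames are not unique and cannot be extrapolated. We therefore single out
one frame for each convex body $K$, by a triangular construction in the spirit of
Knothe's map \cite{Kn}.

For $\theta\in(-1,1)^n$ define the point $\xi=\xi(K,\theta)$ coordinate by
coordinate. Let $[u_i^-,u_i^+]$ be the range of $x_i$ on the section
$\{x\in K\mid x_l=\xi_l\text{ for }l<i\}$, and put
\[
  \xi_i=\tfrac12(u_i^++u_i^-)+\tfrac12\theta_i(u_i^+-u_i^-).
\]
By induction each section meets the interior of $K$. Hence $u_i^-<u_i^+$, and $\xi$
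is an interior point. Let $M_K$ be the affine map with $M_K0=\xi(K,0)$ and
$M_K\be_i=\xi(K,\be_i/2)$. The points $M_K\be_i$ and $M_K0$ agree in their first
$i-1$ coordinates, and the former has the larger $i$th coordinate. So $M_K$ is a
frame. Any frame $P$ maps sections of the above type to sections of the same type,
and on each it transforms $x_i$ by an increasing affine function. Consequently
\begin{equation}\label{equiv}
  M_{P(K)}=PM_K .
\end{equation}
We call $M_\tau=M_{K_\tau}$ the \emph{canonical frame}, and we put
\[
  S(\tau)=M_\tau^{-1}M_{\tau+1}.
\]

\begin{proposition}\label{prop:canon}
\leavevmode
\begin{enumerate}
\item[\rm(a)] There are $\rho\in(0,r]$ and $R\ge1$, depending only on $n$, such that
$2\rho B\subset M_\tau^{-1}(K_\tau)\subset\frac R2B$.
\item[\rm(b)] The matrices $S(\tau)$ and $S(\tau)^{-1}$ are bounded.
\item[\rm(c)] Given a frame adapted at $\tau$ and an integer $p\ge C$, one can
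compute with $O(p)$ evaluations a frame $\tilde M_\tau$ and a number $\tilde\mu_\tau$
such that
\[
  \|M_\tau^{-1}\tilde M_\tau-I\|+|\tilde\mu_\tau-\mu_\tau|\le Ce^{-p/C}.
\]
The constants in this part depend only on $n$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first show that the construction is stable. Suppose that $K$ contains the ball of
radius $\epsilon$ about $\xi=\xi(K,\theta)$. Let $K'$ be a convex body within
Hausdorff distance $\eta\le\epsilon/4$ of $K$, and let $\|\xi'-\xi\|\le\eta$.
Comparing support functions gives
\begin{equation}\label{stable}
  (1-2\eta/\epsilon)(K-\xi)\subset K'-\xi'\subset(1+2\eta/\epsilon)(K-\xi).
\end{equation}
We intersect these sets with $\{x\mid x_l=0\text{ for }l<i\}$. It follows that the
range of $x_i$ on the section of $K'$ through $\xi'$ has endpoints within
$\eta(1+2\operatorname{diam}K/\epsilon)$ of $u_i^\pm$. Thus errors $O(\eta)$ in $K$
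and in $\xi_1,\dots,\xi_{i-1}$ cause an error $O(\eta)$ in $\xi_i$. In particular
$\xi(K,\theta)$ is continuous in $K$.

Let $\cK$ be the set of convex bodies in $B$ that contain some ball of radius
$r/\kappa$. It is compact by Blaschke's selection theorem. Hence $M_K$ and $M_K^{-1}$
are bounded on $\cK$, and the $n+1$ points defining $M_K$ have distance at least some
$\epsilon=\epsilon(n)>0$ from the boundary of $K\in\cK$. Now let $N$ be adapted at
$\tau$. Then $K=N^{-1}(K_\tau)$ belongs to $\cK$ by \eqref{dilate}, and
$M_\tau=NM_K$ by \eqref{equiv}. So $M_\tau^{-1}(K_\tau)=M_K^{-1}(K)$, which proves (a).

By (a), Lemma~\ref{lem:basic}(b) and \eqref{dilate}, we have
$M_{\tau+1}(2\rho B)\subset K_\tau(C)\subset M_\tau(CRB)$. The same holds with $\tau$
and $\tau+1$ exchanged. This proves (b).

For (c) we use the central-cut ellipsoid method, which is bisection in dimension one.
Started from a ball of radius at most $3$, it leaves after $p$ cuts an ellipsoid
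whose volume is that of a ball of radius at most $Ce^{-p/C}$ \cite[Sect.~3.1]{GLS}.
Below, $\eta$ denotes quantities of this order. For $b\le1$ the set
$N^{-1}(K_\tau(b))\subset B$ contains a ball of radius $br/\kappa$. A gradient cut
at a point outside this set does not remove any part of it. So the best value
$\tilde\mu_\tau$ found in $p$ steps on $F_\tau\circ N$ satisfies
$0\le\tilde\mu_\tau-\mu_\tau\le\eta$.

By \eqref{dilate}, the body $K'=\{w\mid F_\tau(Nw)\le\tilde\mu_\tau+1\}$ is within
Hausdorff distance $2\eta$ of $K$ and lies in $3B$. The gradient of $F_\tau\circ N$
separates it from outside points. We carry out the construction of the $n+1$ points
for $K'$, computing each endpoint $u_i^\pm$ by $p$ ellipsoid steps within the current
section. Coordinates shared by several points are computed once. By \eqref{stable} and
induction on $i$, each section contains a ball of radius $\epsilon/2$. Shrinking this
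ball towards an optimal point shows, as before, that the endpoint is found with error
$O(\eta)$. By stability, the resulting frame $M'$ satisfies $\|M'-M_K\|=O(\eta)$. We
take $\tilde M_\tau=NM'$.
\end{proof}

\section{Newton method for the Lagrange optimality system}\label{sec:newton}
\subsection{The Newton system}
Let $\cN$ be the space of strictly lower triangular matrices
$Y=\bigl[\begin{smallmatrix}0&0\\y&A\end{smallmatrix}\bigr]$ of order $n+1$, and write
$Yw=y+Aw$. Then $I+Y$ is the frame $w\mapsto w+Yw$. The next result takes over the
role that \eqref{JT} plays in \cite[Prop.~4.4]{JT}.

\begin{proposition}\label{prop:nonsing}
There are $\sigma>0$ and open balls $U_1,\dots,U_J\subset\{w\mid R<\|w\|<3R\}$,
depending only on $n$, with the following property. Let $M$ be a frame with
\begin{equation}\label{rough}
  \rho B\subset M^{-1}(K_\tau(b))\subset RB\qquad\text{for some }b\ge1 .
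\end{equation}
Let $w_j\in U_j$ and $v_j=D(F_\tau\circ M)(w_j)$. Then $v_j\ne0$, and for all
$Y\in\cN$ and $\mu\in\R$,
\begin{equation}\label{span}
  \max_j\frac{(v_j,Yw_j)}{\|v_j\|}\ge\sigma\|Y\|,\qquad
  \max_j\frac{|(v_j,Yw_j)-\mu|}{\|v_j\|}\ge\sigma\|Y\| .
\end{equation}
\end{proposition}
\begin{proof}
Let $Y\in\cN$ have norm one, and choose $u\in\frac\rho2B$ with $Yu\ne0$. Since $Y$
is nilpotent, the equation $w=u+\theta Yw$ has a solution $w(\theta)$ that is
polynomial in $\theta$. It is not constant, because $w'(0)=Yu$. Fix $\theta>0$ with
$\|w(\theta)\|=2R$. There are a neighborhood of $Y$ and an open ball
$U\subset\{R<\|w\|<3R\}$ about $w(\theta)$ such that
$\|\theta Y'w'-(w'-u)\|\le\rho/4$ for all $Y'$ in the neighborhood and all $w'\in U$.
For every unit vector $\nu$ with $(\nu,w')\ge\rho$ we then have
$(\nu,Y'w')\ge\rho/(4\theta)$. Finitely many such neighborhoods cover the unit sphere
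of $\cN$. Let $U_1,\dots,U_J$ be their balls, and let $\sigma$ be the least of their
numbers $\rho/(4\theta)$.

Under \eqref{rough}, we have $(v_j,w_j-u)\ge F_\tau(Mw_j)-F_\tau(Mu)>0$ for all
$u\in\rho B$. Hence $v_j\ne0$ and $(v_j,w_j)\ge\rho\|v_j\|$, which gives the first
inequality in \eqref{span}. The second follows by applying the first to $Y$ if
$\mu\le0$, and to $-Y$ if $\mu>0$.
\end{proof}

We fix an enumeration $W^1,W^2,\dots$ of the tuples
$(w_1,\dots,w_J)\in U_1\times\dots\times U_J$ with rational coordinates. A first
consequence of the proposition is that an adapted frame yields an approximate
solution of the Lagrange optimality system.

\begin{proposition}\label{prop:recover}
From a frame $N$ adapted at $\tau$ one can compute, with $J+1$ evaluations, a pair
$\hat z$ with $\|\hat z\|\le C$ and $\|\Phi_c(\hat z)\|\le Ce^{-\tau/2}$.
\end{proposition}
\begin{proof}
Let $(w_1,\dots,w_J)=W^1$ and $w_0=0$. Put $y_j=Nw_j$ and
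$v_j=D(F_\tau\circ N)(w_j)$. Since $N(rB)\subset K_\tau(\kappa)$, we have
$\|v_0\|\le\kappa/r$, and by Lemma~\ref{lem:basic}(a) the points $y_j$ and
$\lambda_\tau(y_0)$ are bounded. The frame $N$ satisfies \eqref{rough}. Applying
\eqref{span} to constant maps $Y$ shows that the convex hull of the vectors
$v_j/\|v_j\|$, $j\ge1$, contains $\sigma B$. So a linear program provides
$\theta_1,\dots,\theta_J\ge0$ with
\[
  v_0+\sum_{j\ge1}\theta_jv_j=0,\qquad\sum_{j\ge1}\theta_j\|v_j\|\le\frac{\kappa}{r\sigma}.
\]
Put $\theta_0=1$ and $\pi_j=\theta_j/\sum_l\theta_l$, and define
\[
  x=y_0,\qquad\lambda=\sum_j\pi_j\lambda_\tau(y_j),\qquad
  y^*=\sum_j\pi_jDf(y_j),\qquad\hat z=(x,\lambda).
\]
From $\sum_j\pi_jDF_\tau(y_j)=0$ we get $y^*+E^{\rm T}\lambda=O(e^{-\tau})$.

For $j\ge1$ we have $F_\tau(x)\le F_\tau(y_j)$. So the linearization error
$F_\tau(x)-F_\tau(y_j)-(DF_\tau(y_j),x-y_j)$ is at most $3R\|v_j\|$, and the mean of
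these errors with weights $\pi_j$ is $O(1)$. Each error is the sum of the nonnegative
linearization errors of the three convex terms of $F_\tau$. Averaging the gradient
inequalities at the points $y_j$ and $Ey_j$ therefore gives, with $\gamma=e^\tau$ and
$\epsilon=Ce^{-\tau}$,
\[
  f(y)\ge f(x)+(y^*,y-x)-\epsilon,\qquad
  \phi_\gamma(u)\ge\phi_\gamma(Ex)+(\lambda,u-Ex)-\epsilon
  \qquad\forall y,\ \forall u .
\]
Taking $\|y-x\|=\sqrt\epsilon$ and using $f\in C^2$, we find
$\|y^*-Df(x)\|=O(\sqrt\epsilon)$. Hence $Df(x)+E^{\rm T}\lambda=O(e^{-\tau/2})$.
Since $D\phi_\gamma$ is $\gamma$-Lipschitz, the second inequality gives
$\|\lambda-\lambda_\tau(x)\|^2\le2\gamma\epsilon$. So $\lambda$ is bounded.

Let $u_0=\prox_{\phi/\gamma}(Ex)=Ex+O(e^{-\tau})$. As $\phi\ge\phi_\gamma$ and
$\phi_\gamma(Ex)\ge\phi(u_0)$, we have
\[
  \phi(u)\ge\phi(u_0)+(\lambda,u-u_0)-Ce^{-\tau}\qquad\forall u .
\]
The point $u_1=\prox_{\phi/c}(u_0+\lambda/c)$ satisfies
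$\phi(u_0)\ge\phi(u_1)+(\lambda,u_0-u_1)+c\|u_0-u_1\|^2$. Adding the two inequalities
with $u=u_1$ gives $\|u_0-u_1\|=O(e^{-\tau/2})$. By nonexpansiveness,
$\|D_\lambda L_c(x,\lambda)\|\le2\|Ex-u_0\|+\|u_0-u_1\|$. The claim now follows from
\eqref{Phi}.
\end{proof}

We turn to the Newton step. For $\tau\ge1$ and $R<\|w\|<3R$ put
\[
  g(\tau,w)=\log\bigl(F_\tau(M_\tau w)-\mu_\tau\bigr).
\]
By Proposition~\ref{prop:canon}(a) and Lemma~\ref{lem:basic}, we have
$0\le g\le C\tau$. Suppose that we know a frame $M$ close to $M_\tau$, and
approximations $\hat g_j$ of the numbers $g(\tau,w_j)$. We linearize the equations
$F_\tau(M(I+Y)w_j)-\mu=e^{\hat g_j}$ at $Y=0$ and solve the linear least squares
problem
\begin{equation}\label{newton}
  \min_{Y\in\cN,\ \mu\in\R}\ \sum_{j=1}^J
  \frac{\bigl(F_\tau(Mw_j)+(v_j,Yw_j)-\mu-e^{\hat g_j}\bigr)^2}{\|v_j\|^2},
  \qquad v_j=D(F_\tau\circ M)(w_j).
\end{equation}
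This costs $J$ evaluations. Under \eqref{rough} the solution is unique, by
\eqref{span}. The corrected frame is $M(I+Y)$, and it has the same diagonal as $M$.

We call a tuple $(w_1,\dots,w_J)$ \emph{regular} if, on a fixed neighborhood of each
$w_j$ and for all large $\tau$, the function $g(\tau,\cdot)$ is $C^2$ with
$\|D_wg\|+\|D_w^2g\|\le C\tau$.

\begin{lemma}\label{lem:corr}
Let $W^l=(w_1,\dots,w_J)$ be regular and let $\tau$ be large. Suppose that the frame
$P=M_\tau^{-1}M$ and the numbers $\hat g_j$ satisfy
\[
  \|P-I\|\le\epsilon\le1/\tau,\qquad\|\diag P-I\|\le\zeta,\qquad
  |\hat g_j-g(\tau,w_j)|\le\zeta\le1 .
\]
Then the solution of \eqref{newton} satisfies
$\|M_\tau^{-1}M(I+Y)-I\|\le C(\tau^2\epsilon^2+\zeta)$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:canon}(a), condition \eqref{rough} holds with $b=1$. Let
$u(w)=F_\tau(Mw)-\mu_\tau$, which equals $e^{g(\tau,Pw)}$ near $w_j$, and let
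$b_j=e^{g(\tau,w_j)}=u(P^{-1}w_j)$. The segment from $w_j$ to $P^{-1}w_j$ has length
$O(\epsilon)=O(1/\tau)$. By regularity, on this segment $b_j/C\le u\le Cb_j$ and
$\|D^2u\|\le C\tau^2b_j$. The convex function $u$ vanishes at a point of $RB$, so
$u(w_j)\le4R\|v_j\|$. Hence $b_j\le C\|v_j\|$.

Write $P^{-1}=I+\Delta+Y^*$, where $Y^*\in\cN$ and $\Delta$ is diagonal, so that
$\|\Delta\|=O(\zeta)$. Taylor's formula gives
\[
  b_j=F_\tau(Mw_j)-\mu_\tau+(v_j,Y^*w_j)+O(\tau^2\epsilon^2+\zeta)\|v_j\| .
\]
Also $|e^{\hat g_j}-b_j|\le C\zeta\|v_j\|$. So the square root of the objective in
\eqref{newton} is $O(\tau^2\epsilon^2+\zeta)$ at $(Y^*,\mu_\tau)$, and therefore also
at the minimizer $(Y,\mu)$. Subtracting the two residual vectors and using the second
inequality in \eqref{span}, we obtain $\|Y-Y^*\|=O(\tau^2\epsilon^2+\zeta)$. Finally,
$P(I+Y)-I=P(Y-Y^*-\Delta)$.
\end{proof}

\subsection{The algorithm and its convergence}
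Algorithm~\ref{alg:path} maintains an integer $\tau$ and a frame $N$ adapted at
$\tau$. It knows neither which tuples are regular nor how long a step is safe. It
therefore tries several tuples, and step lengths in decreasing order. The progress
made in an attempt is kept when the attempt fails. We put
$d_0=d(\max\{R,\rho^{-n}\})$. By Lemma~\ref{lem:round}, $\Round(\tau,M,d_0)$ succeeds
whenever \eqref{rough} holds with $b=1$.

\begin{algorithm}[H]
\caption{Predictor-corrector method on frames.}\label{alg:path}
\begin{enumerate}
\item Set $\tau=3$. Run $\Round(3,I,d)$ for $d=1,2,\dots$ until it outputs a frame $N$.
\item (Start of a \emph{stage}.) Set $t=\tau$ and $\bar a=\lceil\log t\rceil$. Record
the pair $\hat z$ of Proposition~\ref{prop:recover}.
\item For $a=\bar a,\bar a-1,\dots,1$, and for each $a$ for $l=1,\dots,\bar a$, make
the following \emph{attempt} $(a,l)$, provided that $\tau<t+\sqrt t$. Put $q=a^2$,
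$s=\lceil a\log t\rceil$ and $(w_1,\dots,w_J)=W^l$.
\begin{enumerate}
\item (Calibration.) Take $q$ short steps. With the new $\tau$, compute $\tilde M_i$
and $\tilde\mu_i$ for $i=\tau-q,\dots,\tau$ by Proposition~\ref{prop:canon}(c), using
$p=\lceil t^{1/4}\rceil$. Let $\hat S$ and $\hat g_j$ be the polynomials of degree less
than $q$ with
\[
  \hat S(i)=\tilde M_i^{-1}\tilde M_{i+1},\qquad
  \hat g_j(i)=\log\bigl(F_i(\tilde M_iw_j)-\tilde\mu_i\bigr),\qquad\tau-q\le i<\tau .
\]
Set $M=\tilde M_\tau$.
\item While $\tau<t+\sqrt t$, take the following \emph{long step}.
\begin{itemize}
\item Predictor: replace $M$ by $M\hat S(\tau)\hat S(\tau+1)\cdots\hat S(\tau+s-1)$.
\item Corrector: solve \eqref{newton} at $\tau+s$ with the numbers $\hat g_j(\tau+s)$,
and replace $M$ by $M(I+Y)$.
\item Test: if $\Round(\tau+s,M,d_0)$ succeeds, replace $\tau$ by $\tau+s$ and $N$ by
the output. Otherwise abandon the attempt.
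\end{itemize}
\end{enumerate}
The attempt is also abandoned if an operation is undefined or $M$ is not a frame.
\item Take short steps until $\tau\ge t+\sqrt t$, and return to Step 2.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:long}
Let $f$ and $\phi$ be definable in an o-minimal structure. There are $l$ and $a_0$
with the following property. For each $a\ge a_0$ and all sufficiently large $t$, the
attempt $(a,l)$ in a stage that starts at $t$ is not abandoned.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:omin}(a), the maps $\tau\mapsto\mu_\tau$ and
$\tau\mapsto M_\tau$ are definable, and so are $S$ and $g$. We apply
Lemma~\ref{lem:generic} to $g/\tau$ on each $U_j$, and conclude that some $W^l$ is
regular. Fix this $l$. By Proposition~\ref{prop:canon}(b) there is $\Gamma$ with
$1+\|S(\tau)^{\pm1}\|\le\Gamma$ for all $\tau$. With $\beta=4\log\Gamma$ we have
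$\Gamma^{2s}\le t^{\beta a}$. Choose $a_0$ so that, for $a\ge a_0$,
\begin{equation}\label{achoice}
  q/4=a^2/4\ge2\beta a+3 .
\end{equation}
Fix $a\ge a_0$ and let $t$ be large. In the rest of the proof, constants may depend
on $a$. All parameter values that occur in the attempt lie in $[t,t+2\sqrt t]$. Put
$\zeta=t^{2-q/2}$.

\emph{Extrapolation.} By Lemma~\ref{lem:hardy}, the $q$th derivatives of $S$ and of
$g(\cdot,w_j)$ are $O(t^{1-q})$ on this interval. By Proposition~\ref{prop:canon} and
regularity, the interpolated data have errors $O(te^{-t^{1/4}/C})$. The Lagrange basis
polynomials are $O(t^{q/2})$ on the interval. The remainder formula for interpolation
therefore gives
\begin{equation}\label{extrap}
  \|\hat S(\tau)-S(\tau)\|+|\hat g_j(\tau)-g(\tau,w_j)|\le Ct^{1-q/2}=C\zeta/t,
  \qquad t\le\tau\le t+2\sqrt t .
\end{equation}
In particular $\hat S(\tau)$ is a frame and $\|\hat S(\tau)\|\le\Gamma$.

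\emph{The diagonal.} Let $P$ denote $M_\tau^{-1}M$ at the start of a long step, and
let $P'$ denote $M_{\tau+s}^{-1}M$ after the predictor. Diagonals of triangular
matrices multiply, the corrector does not change the diagonal, and the diagonal
entries of $S$ are bounded away from zero. So each diagonal entry of $P'$ is a product
of at most $2\sqrt t+1$ factors $1+O(\zeta/t)$. Hence $\|\diag P'-I\|\le\zeta$
throughout the attempt.

\emph{Induction.} We claim that $\|P-I\|\le t^{-q/4}$ at the start of every long step.
For the first one this follows from Proposition~\ref{prop:canon}(c). Assume it for
some long step. Let $\Pi=S(\tau)\cdots S(\tau+s-1)$, and let $\hat\Pi$ be the same
product formed with $\hat S$. Then
\[
  P'-I=\Pi^{-1}\bigl((P-I)\hat\Pi+\hat\Pi-\Pi\bigr).
\]
By \eqref{extrap} and \eqref{achoice},
\[
  \|P'-I\|\le\Gamma^{2s}\bigl(t^{-q/4}+Cs\zeta/t\bigr)\le2t^{\beta a-q/4}\le2t^{-3}.
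\]
So Lemma~\ref{lem:corr} applies at $\tau+s$, and after the corrector
\[
  \|M_{\tau+s}^{-1}M-I\|\le Ct^{2+2\beta a-q/2}\le Ct^{-1-q/4}\le t^{-q/4}.
\]
Thus \eqref{rough} holds at $\tau+s$ with $b=1$, the test succeeds, and the claim
holds for the next long step.
\end{proof}

To retain the Q-superlinear convergence of \cite{JT}, we run the linear Newton method
of that paper alongside. Its matrices at $z=(x,\lambda)$ form the set
\[
  T(z)=\left\{\begin{bmatrix}D^2f(x)+cE^{\rm T}(I-G)E&E^{\rm T}(I-G)\\(I-G)E&-c^{-1}G\end{bmatrix}
  \ \middle|\ G\in\partial(\prox_{\phi/c})(Ex+\lambda/c)\right\}.
\]

\begin{algorithm}[H]
\caption{Global Newton method for the Lagrange optimality system.}\label{alg:main}
Set $z^0=0$. For $k=1,2,\dots$:
\begin{enumerate}
\item Advance Algorithm~\ref{alg:path} by one evaluation. Let $\hat z^k$ be the last
pair it has recorded, or $0$ if there is none yet.
\item Take $V\in T(z^{k-1})$. If $V$ is nonsingular, put
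$z^+=z^{k-1}-V^{-1}\Phi_c(z^{k-1})$.
\item If $z^+$ is defined, $\|z^+-\hat z^k\|\le1$ and
$\|\Phi_c(z^+)\|\le\|\Phi_c(\hat z^k)\|$, set $z^k=z^+$. Otherwise set $z^k=\hat z^k$.
\end{enumerate}
\end{algorithm}
An iteration uses at most three evaluations: one in Step 1, and one each at $z^+$ and
$\hat z^k$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $f$ be convex and $C^2$, let $\phi$ be proper, lower semicontinuous and convex,
let $E$ be any matrix, and suppose that $Z\ne\emptyset$. Then the sequence $(z^k)$ of
Algorithm~\ref{alg:main} is bounded and has the following properties.
\begin{enumerate}
\item[\rm(a)] $\|\Phi_c(z^k)\|\le Ce^{-k/C}$, and $\dist(z^k,Z)\to0$.
\item[\rm(b)] If $f$ and $\phi$ are definable in an o-minimal structure, then for
every $\alpha>0$ we have $\|\Phi_c(z^k)\|\le k^{-\alpha k}$ for all large $k$.
\item[\rm(c)] If \eqref{JT} holds, then $Z$ consists of one point, and $z^k$ converges
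to it Q-superlinearly.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:round} the frame $N$ is always adapted. So the recorded pairs are
bounded by Proposition~\ref{prop:recover}, and so is $(z^k)$. Let $t_1<t_2<\cdots$ be
the starting values of the stages. For large $i$ we have
$\sqrt{t_i}\le t_{i+1}-t_i\le2\sqrt{t_i}$. If the $k$th evaluation of
Algorithm~\ref{alg:path} occurs in stage $i$, and $i$ is large, then
\begin{equation}\label{res}
  \|\Phi_c(z^k)\|\le\|\Phi_c(\hat z^k)\|\le Ce^{-t_{i-1}/2}\le e^{-t_i/3}.
\end{equation}
Consider a stage that starts at $t$. A long step costs at most $C_n=J+(2n+1)d_0$
evaluations. There are at most $\bar a^2$ attempts. Each has one calibration, of cost
$O(\bar a^2t^{1/4})$, and at most one unsuccessful long step. Hence everything except
the successful long steps and Step 4 costs $O(t^{1/4}\log^4t)$.

(a) Each successful long step and each short step costs $O(1)$ and increases $\tau$ by
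at least one. So stage $i$ costs $O(t_{i+1}-t_i)$, and $k\le Ct_i$ in \eqref{res}.
This gives the rate. Since $(z^k)$ is bounded and $\Phi_c$ is continuous,
$\dist(z^k,Z)\to0$.

(b) Take $l$ and $a_0$ from Proposition~\ref{prop:long}, and fix $a\ge a_0$. For large
$t$ we have $\bar a\ge\max\{a,l\}$, and $\tau$ reaches $t+\sqrt t$ in the attempt
$(a,l)$ at the latest. So Step 4 takes no short step, and every long step of the stage
has length at least $a\log t$. The stage therefore costs at most
\[
  \frac{2C_n\sqrt t}{a\log t}+O(t^{1/4}\log^4t)\le\frac{3C_n\sqrt t}{a\log t}.
\]
Since $a$ is arbitrary and $C_n$ does not depend on it, stage $i$ costs
$o\bigl((t_{i+1}-t_i)/\log t_i\bigr)$. Summation gives $k=o(t_i/\log t_i)$ in
\eqref{res}. In particular $k\le t_i$ for large $k$, so $k\log k=o(t_i)$. Now (b)
follows from \eqref{res}.

(c) Strong convexity makes $\bar x$ unique, and injectivity of $E^{\rm T}$ makes
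$\bar\lambda$ unique. So $z^k$ and $\hat z^k$ converge to
$\bar z=(\bar x,\bar\lambda)$. By \cite[Props.~4.3 and 4.4]{JT}, the map $T$ is compact
valued and upper semicontinuous at $\bar z$, its matrices are nonsingular, and
$\Phi_c(z)=V(z-\bar z)+o(\|z-\bar z\|)$ uniformly for $V\in T(z)$. Hence, near
$\bar z$, the quantities $\|\Phi_c(z)\|$ and $\|z-\bar z\|$ are comparable, and
$\|z^+-\bar z\|=o(\|z^{k-1}-\bar z\|)$. For large $k$ we have $\|z^+-\hat z^k\|\le1$,
so $\|\Phi_c(z^k)\|\le\|\Phi_c(z^+)\|$. Therefore
$\|z^k-\bar z\|\le C\|z^+-\bar z\|=o(\|z^{k-1}-\bar z\|)$.
\end{proof}

\begin{remark}\label{rem:dist}
Part (b) concerns the residual. If in addition a H\"older error bound
$\dist(z,Z)\le C\|\Phi_c(z)\|^\theta$ holds on each bounded set, with any exponent
$\theta>0$, then also $\dist(z^k,Z)\le k^{-\alpha k}$ eventually, for every $\alpha$.
By the \L ojasiewicz inequality \cite{vdDM}, this is automatic for semialgebraic or
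globally subanalytic data. When $Z$ has more than one point, we do not claim that
$(z^k)$ converges to a single point.
\end{remark}

\subsection{Examples}
\begin{example}
The two examples of \cite{JT} are the bilateral constraint $\underline b\le Ex\le\overline b$
and the penalty $\phi=\gamma\|\cdot\|_{\ell^1}$. In both, $\phi$ is polyhedral, so $Z$
is nonempty as soon as \eqref{min} has a minimizer. Theorem~\ref{thm:main}(b) then
applies to every $E$ and every definable convex $f\in C^2$. For instance, $f$ may be an
underdetermined least squares or logistic loss, and $E$ the discrete gradient on a
planar grid, which is not surjective.
\end{example}

\begin{example}
Let $f$ be linear, and let $\phi$ be the indicator function of a translated product of
semidefinite, power and exponential cones. These data are definable using $\exp$. So
Theorem~\ref{thm:main}(b) applies to every such conic program that has a primal-dual
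solution, whether or not a H\"older error bound holds.
\end{example}

\section{Optimality of the rate}\label{sec:lower}
Let $n=m=1$, $E=1$ and $\phi=0$. Then $\Phi_c(x,\lambda)=(f'(x),-\lambda/c)$, and an
evaluation reveals only $f$, $f'$ and $f''$ at one point. We use a resisting oracle,
as in \cite{NY}. The difficulty is that the limit function must be definable. For this
we rely on the following theorem of Rolin, Speissegger and Wilkie. Our choice of the
weights in long blocks is modelled on Mandelbrojt's decomposition of smooth functions
into quasianalytic ones, which is also used in \cite{RSW}.

\begin{theorem}[\cite{RSW}]\label{thm:RSW}
Let $1\le Q_0\le Q_1\le\cdots$ be such that $(Q_i/i!)$ is log-convex and
$\sum_iQ_i/Q_{i+1}=\infty$. If $\psi\in C^\infty[-2,2]$ satisfies
$|\psi^{(i)}|\le Q_i$ for all $i$, then the restriction of $\psi$ to $[-1,1]$ is
definable in an o-minimal structure.
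\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\vartheta(k)\to\infty$. Consider any deterministic rule that selects points
$x_1,x_2,\ldots\in\R$, each as a function of the values of $f$, $f'$ and $f''$ at the
preceding points. There is a function $f\in C^2(\R)$ with $\frac12\le f''\le2$,
definable in an o-minimal structure, such that
\[
  \min_{i\le k}|f'(x_i)|\ge k^{-\vartheta(k)k}\qquad\text{for infinitely many }k .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: a family of functions.} Let $v(y)=\sign(y)/\log(e+1/|y|)\in(-1,1)$, with
$v(0)=0$. For $\bar x\in\R$ and $\psi\in C^\infty[-2,2]$ put
\[
  X(y)=\bar x+y\bigl(1+\psi(v(y))\bigr).
\]
For $y\ne0$ let $v_1=yv'=\sign(y)v^2/(1+e|y|)$ and $v_2=yv_1'$. Both functions are
bounded and tend to zero as $y\to0$. We have
\[
  X'=1+\psi(v)+\psi'(v)v_1,\qquad yX''=\psi'(v)(v_1+v_2)+\psi''(v)v_1^2 .
\]
If $\|\psi\|_{C^2}$ is small, then $X$ is a $C^1$ diffeomorphism of $\R$, and we define
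$f$ by $f(X(y))=y^2/2$. For $y\neq0$,
\[
  f'(X(y))=\frac y{X'(y)},\qquad f''(X(y))=\frac{X'(y)-yX''(y)}{X'(y)^3}.
\]
Both expressions have limits at $y=0$, so $f\in C^2(\R)$. Fix $\epsilon_0\in(0,1]$ such
that $\|\psi\|_{C^2}\le\epsilon_0$ implies $\frac12\le X'\le2$ and
$\frac12\le f''\le2$. The answer to a query at $X(y)$, $y\ne0$, is determined by $y$,
$X'(y)$ and $X''(y)$.

\emph{Step 2: moving the minimizer.} Fix a smooth function $\chi$ that equals $1$ on
$(-\infty,1]$ and $0$ on $[2,\infty)$, and put $\Theta(u)=u\chi(u)$. For
$0<\varrho\le1$ and $\eta>0$, a \emph{shift by $\eta$ at radius $\varrho$} replaces
$\bar x$ by $\bar x+\eta$ and $\psi$ by $\psi+\tilde\psi$, where
\[
  \tilde\psi(v)=-\frac\eta\varrho\,\sign(v)\,\Theta\bigl(\varrho(e^{1/|v|}-e)\bigr).
\]
This function vanishes near $v=0$ and is smooth on $[-2,2]$. Since
$e^{1/|v(y)|}-e=1/|y|$, the shift adds $\eta\bigl(1-\chi(\varrho/|y|)\bigr)$ to $X(y)$.
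So $X$ and its derivatives do not change for $|y|\ge\varrho$. On the support of
$\tilde\psi$ we have $\varrho e^{1/|v|}\le2+e$ and $1/|v|\le\log(e+2/\varrho)$. There
the $i$th derivative of the argument of $\Theta$ is $O(\log^{2i}(e+2/\varrho))$. The
chain rule gives
\begin{equation}\label{shift}
  \|\tilde\psi\|_{C^p}\le C_p\,\frac\eta\varrho\,\log^{2p}(e+2/\varrho),
\end{equation}
where $C_p$ depends only on $p$.

\emph{Step 3: one round.} We start with $\bar x=0$, $\psi=0$ and $\varrho_0=1$, and
maintain the following condition. After $k$ queries, the current $f$ agrees with all
answers given, and $x_i=X(y_i)$ with $|y_i|\ge\varrho_k$ for $i\le k$. A round has an
order $p\ge2$ and a tolerance $\epsilon>0$. The tolerances of all rounds will add up
to $\epsilon_0$. During the round we set
\[
  \varrho_{k+1}=\delta\,(k+1)^{-4p-2}\varrho_k ,
\]
with $\delta\in(0,1)$ chosen below. When $x_{k+1}$ is proposed, we check whether
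$|x_{k+1}-\bar x|<2\varrho_{k+1}$. If so, we shift by $4\varrho_{k+1}$ at radius
$\varrho_k$. Then we answer with the current $f$. In either case
$|x_{k+1}-\bar x|\ge2\varrho_{k+1}$ now holds, so $|y_{k+1}|\ge\varrho_{k+1}$, and the
condition is preserved.

Within the round, $\log(e+2/\varrho_k)\le C(k+1)^2(1+\log(1/\delta))$, with $C$
independent of $k$ and $\delta$. By \eqref{shift}, the $C^p$ norms of all changes of
$\psi$ in the round add up to at most
\[
  C\delta\bigl(1+\log(1/\delta)\bigr)^{2p}\sum_{k\ge0}(k+1)^{-2}.
\]
We choose $\delta$ so that this is at most $\epsilon/2$. For large $k$ we have
$\log(2/\varrho_k)\le(4p+3)k\log k$. Since $\vartheta(k)\to\infty$, we can end the
round, after at least one query, at an index $k$ with
\begin{equation}\label{end}
  \varrho_k/2\ge k^{-\vartheta(k)k}.
\end{equation}
Finally we replace $\psi$ by a polynomial that is within $\epsilon/2$ of it in
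$C^p[-2,2]$, and has the same derivatives of order at most two at
$v(y_1),\dots,v(y_k)$. It is obtained by Weierstrass approximation followed by a small
Hermite correction. This also preserves the condition.

\emph{Step 4: the limit.} Round $\nu=1,2,\dots$ has tolerance $2^{-\nu}\epsilon_0$ and
order $p_\nu$. Let $p_1=2$, $\gamma_0=1$, and $Q_i=i!$ for $i\le2$. Suppose that round
$\nu$ has ended with the polynomial $\psi_\nu$, and that $Q_i$ is defined for
$i\le p_\nu$. Only finitely many derivatives of $\psi_\nu$ are nonzero. So there is
$\gamma_\nu\ge\gamma_{\nu-1}$ such that the recursion $Q_{i+1}=(i+1)\gamma_\nu Q_i$,
$i\ge p_\nu$, gives $Q_i\ge1+\|\psi_\nu^{(i)}\|_\infty$ for all $i>p_\nu$. Choose
$p_{\nu+1}>p_\nu$ with
\[
  \sum_{p_\nu\le i<p_{\nu+1}}\frac1{(i+1)\gamma_\nu}\ge1,
\]
and define $Q_i$ by this recursion for $p_\nu<i\le p_{\nu+1}$. The resulting sequence
$(Q_i)$ satisfies the hypotheses of Theorem~\ref{thm:RSW}.

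The rounds after round $\nu$ change $\psi$ by at most $2^{-\nu}$ in $C^{p_{\nu+1}}$. So
$\psi_\nu$ converges in $C^\infty[-2,2]$ to a function $\psi$ with
$\|\psi\|_{C^2}\le\epsilon_0$ and $|\psi^{(i)}|\le Q_i$ for all $i$. The points
$\bar x$ converge too, since $\varrho_k\le k^{-2}$. By Theorem~\ref{thm:RSW} and
Proposition~\ref{prop:omin}(e), the limit function $f$ is definable in an o-minimal
structure. The values of $X$, $X'$ and $X''$ at each $y_i$ never change after the
$i$th query. So the rule, applied to $f$, selects exactly the points $x_i$. For
$i\le k$ we have $|f'(x_i)|\ge|y_i|/2\ge\varrho_k/2$, and \eqref{end} completes the
proof.
\end{proof}

\begin{corollary}\label{cor:exact}
Let $\vartheta$ be a positive nondecreasing sequence. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] Some deterministic method with a fixed number of evaluations per
iteration satisfies $\|\Phi_c(z^k)\|=O(k^{-\vartheta(k)k})$ for every problem
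\eqref{min} with $Z\ne\emptyset$ whose data are definable in an o-minimal structure.
\item[\rm(b)] The sequence $\vartheta$ is bounded.
\end{enumerate}
The equivalence persists if {\rm(a)} is restricted to problems satisfying \eqref{JT}.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main}(b) shows that (b) implies (a). Conversely, let
$\vartheta\to\infty$. We may assume that the method makes exactly $p$ evaluations per
iteration, the last one at the new iterate. Apply Theorem~\ref{thm:lower} with the
sequence $i\mapsto\vartheta(\lfloor i/p\rfloor)^{1/2}$, $i\ge p$. The resulting problem
satisfies \eqref{JT}. For large $i$ and $k=\lfloor i/p\rfloor$ we have
$i\le2pk\le k^2$. Hence $\|\Phi_c(z^k)\|\ge k^{-4p\sqrt{\vartheta(k)}\,k}$ for
infinitely many $k$, and (a) fails.
\end{proof}

\section{Conclusion}
For definable data, solvability is the only hypothesis needed to solve the Lagrange
optimality system globally and superlinearly. The attainable rates are
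$k^{-\alpha k}$ for all constants $\alpha$, in every dimension and for every kind of
degeneracy. Strong convexity of $f$ and surjectivity of $E$ do not permit a better
guarantee on this class.

The result is asymptotic and counts evaluations in exact arithmetic. The constants $J$
and $d_0$ come from compactness arguments, and the penalty parameter grows without
bound, so we make no claim about practical performance. It remains to bound the index
$k_0(\alpha)$ for concrete problem classes, to analyze rounding errors, and to decide
whether randomized methods can be faster.

\end{document}
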